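# On the Optimal Blocking Exponent and Its Cost in Delay for Large Loss Systems with Adaptive Multiserver Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the loss system of Ghanbarian, Mukhopadhyay, Guillemin and Mazumdar. It has $n$ servers, Poisson arrivals and exponential job sizes, and each accepted job is irrevocably given up to $d$ servers with linear speed-up. We fix $d\ge2$ and take the load to be $1-\beta n^{-\alpha}$ with $\alpha\in(0,1)$ and $\beta>0$, so that the spare capacity is $s=\beta n^{1-\alpha}$. The greedy scheme is known to have blocking probability $O(n^{-1/2})$ and mean response time $1/d+O(1/n)$. We determine how far this can be improved by Markovian schemes that know the load and the full state, but not the job sizes.

The smallest achievable blocking probability is $\exp(-(\gamma_d+o(1))s)$ for an explicit constant $\gamma_d$. In the Halfin–Whitt regime this is $e^{-\Theta(\sqrt n)}$, against $\Theta(n^{-1/2})$ for the greedy scheme. For each $\gamma\in(0,\gamma_d)$ we also find the smallest excess of the mean response time over $1/d$ that is compatible with blocking probability $e^{-\gamma s}$. We obtain it with the exact constant for $\alpha>1/2$, up to constant factors for $\alpha=1/2$, and with the exact exponent for $\alpha<1/2$. Finally, for $\alpha\ge1/2$, no such scheme can improve the order of the greedy blocking probability and keep the greedy response time.

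## 1 Introduction

Take $n$ unit-rate servers and no buffer. Jobs of exponential size arrive in a Poisson stream. Each job is either lost or given between $1$ and $d$ idle servers, which it keeps until it finishes. A job that holds $i$ servers runs $i$ times faster, and we call $i$ its *width*.

Ghanbarian, Mukhopadhyay, Guillemin and Mazumdar [1] introduced this model and analysed the greedy scheme, which makes every job as wide as possible. When jobs can access all servers, they proved that the blocking probability $P_b$ is $O(n^{-1/2})$. They also proved that the mean response time exceeds its minimum $1/d$ by $\Delta=O(1/n)$. We ask how far any scheme can improve on these guarantees.

There might seem to be little room. A job consumes the same server time at every width, so narrowing jobs does not reduce the load. However, narrow jobs let the system hold up to $n$ jobs rather than about $n/d$. They can therefore play the part of a waiting room, while some servers are kept idle to absorb bursts of arrivals.

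These two protections compete. A large idle reserve is hard to exhaust, but it uses up spare capacity and lets the number of jobs grow. As that number grows, jobs must become narrower and each departure frees fewer servers, so the reserve becomes less effective. The optimal blocking probability is determined by the balance between these effects.

### 1.1 Contributions

Fix $d\ge2$, $\alpha\in(0,1)$ and $\beta>0$. Let the load be $1-\beta n^{-\alpha}$ and put $s=\beta n^{1-\alpha}$. Schemes are Markovian, may be randomized, and do not observe job sizes. Section 2.2 defines constants $0<\gamma_d<\theta_d<\log2$. Our results are as follows.

- **The two rates in [1] cannot be improved together.** If $\alpha\ge1/2$, then $P_b=o(n^{-1/2})$ forces $\Delta=\Omega(n^{-1/2})$. In particular, the greedy scheme has $P_b=\Theta(n^{-1/2})$ in this range (Theorem 3).

- **The optimal blocking probability is exponentially small in $s$.** The infimum of $P_b$ over all schemes is $\exp(-(\gamma_d+o(1))s)$ (Theorem 14).

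- **The cost in delay can be computed.** Let $0<\gamma<\gamma_d$ and $\sigma=(1-\gamma/\theta_d)s$. The infimum of $\Delta$ subject to $P_b\le e^{-\gamma s}$ is
$$
\begin{cases}
(1+o(1))\,\dfrac{2d-1}{(d-1)\,\sigma}, & \alpha>1/2,\\[2mm]
\Theta(n^{-1/2}), & \alpha=1/2,\\[1mm]
\exp\Big(-(1+o(1))\dfrac{\sigma^2}{2dn}\Big), & \alpha<1/2.
\end{cases}
$$
Thus every exponent below $\gamma_d$ is compatible with asymptotically full speed-up (Theorem 14).

The lower bounds also cover the sampling schemes of [1], for every sample size. The matching scheme needs the load and the full state.

### 1.2 Related Work

The closest work is [1]. Its authors later treated concave speed-up functions [2]. Both papers bound the convergence rates of particular schemes by powers of $n$. We know of no earlier determination of the optimal blocking exponent, or of its trade-off with delay, in this model.

Giving arrivals fewer resources during congestion is an old idea. Kaufman [3] studied threshold loss models with state-dependent resource requirements and holding times. Fricker, Guillemin, Robert and Thompson [4] analysed a large overloaded link that gives arrivals the minimal bandwidth above a threshold. In their model downgrading removes load, whereas here it removes none. Reserves of idle servers also underlie trunk reservation and the logarithmic regret bound of Xie, Gurvich and Küçükyavuz [5]. The separation between a fast idle-capacity process and a slow occupancy process is familiar from Hunt and Kurtz [6].

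The mechanism behind our result for $\alpha>1/2$ resembles that found for Join-the-Shortest-Queue by Gupta and Walton [7] and by Zhao, Banerjee and Mukherjee [8]. There too, irrevocable assignment creates idleness inversely proportional to the backlog. For comparison, an ordinary queue with $n/d$ servers of rate $d$ has mean waiting time asymptotic to $1/s$ in this regime.

Our tools are exponential Lyapunov functions, as in Hajek [9], and steady-state drift identities, as in Eryilmaz and Srikant [10]. Steering a loss network towards a target mix by a penalty function appears in Iyengar and Sigman [11].

### 1.3 General Notation and Organization

We write $[d]=\{1,\dots,d\}$, $e_i$ for the $i$th unit vector, $|\cdot|$ for the Euclidean norm, and $\mathbb E[f;\mathcal B]$ for $\mathbb E[f\mathbf 1_{\mathcal B}]$. Asymptotic estimates are asserted for sufficiently large $n$. Positive constants $c,C$ may change from line to line and may depend on fixed parameters. Constants and $o(\cdot)$ terms are uniform over the states under discussion.

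Section 2 sets up the model and the constants. Section 3 proves the lower bounds, and Section 4 constructs a scheme that matches them. Section 5 concludes. A tail bound used in Section 4 is proved in the Appendix.

## 2 System Model

Jobs arrive at rate $\lambda n$, where $\lambda=1-\beta n^{-\alpha}$. The spare capacity $s=n(1-\lambda)$ is a constant times a positive power of $n$, and $s=o(n)$. A job of width $i$ leaves at rate $i$. The state is $X=(X_1,\dots,X_d)$, where $X_i$ counts the jobs of width $i$. Put
$$
N=\sum_iX_i,\qquad I=n-\sum_i iX_i,\qquad Y=\sum_i(d-i)X_i,\qquad Q=\sum_i i(d-i)X_i,
$$
and let $x=X/n$ and $z=N/n$. Thus $N$ counts jobs and $I$ counts idle servers. We have
$$
Y=dN-n+I,\qquad Y\le Q\le(d-1)Y .
$$

A *scheme* specifies in each state the probability $A_a(X)$ that an arrival receives $a\in\{0,\dots,\min(d,I)\}$ servers, where $a=0$ means blocking. The empty state is reachable from every state, so the stationary distribution is unique. All probabilities and expectations refer to it.

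The blocking probability is $P_b=\mathbb E[A_0]$. When $P_b<1$, the *excess delay* is $\Delta=\mathbb E[D]-1/d$, where $D$ is the response time of an accepted job.

### 2.1 Drifts and balance equations

Let $G$ be the generator, and let $\Gamma f$ be half the sum, over transitions, of the rate times the squared jump of $f$. The total transition rate is at most $2n$, so $\Gamma I\le d^2n$. Direct computation gives
$$
GN=I-s-\lambda nA_0,\qquad GI=d(s-I)-Q+\lambda n\sum_{a=0}^d(d-a)A_a. \tag{1}
$$
From $\mathbb E[Gf]=0$ and Little's law,
$$
\mathbb EI=s+\lambda nP_b,\qquad i\,\mathbb EX_i=\lambda n\,\mathbb EA_i,\qquad \Delta=\frac{\mathbb EY}{d\lambda n(1-P_b)}. \tag{2}
$$

Let $\pi_m=\mathbb P(N=m)$, $b_m=\mathbb E[A_0;N=m]$ and $\iota_m=\mathbb E[I\mid N=m]$. Then $\sum_mb_m=P_b$ and $b_n=\pi_n$. Balancing the flows between levels $m$ and $m+1$ gives
$$
\lambda n(\pi_m-b_m)=(n-\iota_{m+1})\pi_{m+1}\le\min\{n,d(m+1)\}\,\pi_{m+1}, \tag{3}
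$$
where the middle term is $0$ if $\pi_{m+1}=0$.

We use two elementary rules. For any function $u$ of the state,
$$
G(u^+)^2\le2u^+Gu+2\Gamma u. \tag{4}
$$
If the jumps of $F$ out of a state have size at most $j\le1$, then at that state
$$
e^{-F}Ge^F=GF+(1+O(j))\Gamma F. \tag{5}
$$

The next identity is used for both the lower and the upper bound on delay.

**Lemma 1.** *For a constant $T\in[0,s]$, let $M=dN-n+T=Y-(I-T)$. Under every scheme,*
$$
(s-T)\,\mathbb EY=d\lambda n+(s-T)^2+\mathbb E[M(I-T)]+O(n^2P_b).
$$

*Proof.* We have $GM^2=2M\,GM+2\Gamma M$ and $\mathbb E[\Gamma M]=d^2\lambda n(1-P_b)$. Hence (1) gives $\mathbb E[M(I-s)]=-d\lambda n+O(n^2P_b)$. Substitute $I-s=(I-T)-(s-T)$ and $\mathbb EM=\mathbb EY-(s-T)-\lambda nP_b$. ∎

### 2.2 The blocking exponent

For a probability vector $p$ on $[d]$, put $\zeta(p)=\sum_ip_i/i$ and
$$
\Lambda_p(u)=e^u+\sum_ip_ie^{-iu}-2=(e^u-1)\Big(1-\sum_ip_i\sum_{j=1}^ie^{-ju}\Big).
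$$
Let $\vartheta(p)\in[0,\log2)$ be the unique zero of the last factor. Then $\Lambda_p<0$ on $(0,\vartheta(p))$ and $\Lambda_p>0$ on $(\vartheta(p),\infty)$.

In a nonempty state, the *mix* is the vector $p_i=iX_i/(n-I)$, which gives the relative departure rates of the different widths. It satisfies $\zeta(p)=N/(n-I)$. If $h:[0,1]\to(0,\infty)$ is Lipschitz and $f=e^{-h(z)I}$, then $\log f$ has bounded jumps and
$$
\frac{Gf}{nf}=\sum_{a\ge1}A_a\big(e^{ah(z)}-1\big)+\sum_ip_i\big(e^{-ih(z)}-1\big)+O\Big(\frac{I+s}n\Big). \tag{6}
$$
When arrivals receive one server, the two sums add up to $\Lambda_p(h(z))$.

For $z\in[1/d,1]$, define
$$
\theta(z)=\max\{\vartheta(p):\zeta(p)=z\},\qquad W(z)=\int_z^1\exp\Big(-\int_z^u\frac{dv}{\theta(v)}\Big)du .
$$
The constants in our results are
$$
\theta_d=\theta(1/d),\qquad \gamma_d=W(1/d). \tag{7}
$$
In particular, $\theta_d$ is the positive root of $e^u+e^{-du}=2$. We set $\theta(z)=\theta_d$ for $z<1/d$.

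For $d=2$ one has $\theta(z)=\log\frac{1+\sqrt{9-8z}}2$ on $[1/2,1]$. So $e^{\theta_2}$ is the golden ratio, and numerical integration gives $\gamma_2\approx0.27$.

**Lemma 2.** *The function $\theta$ is continuous, nonincreasing and positive on $[0,1)$, and $\theta(z)\to\theta(1)=0$ as $z\to1$. On $[1/d,1)$,*
$$
W'=W/\theta-1,\qquad 0<W<\theta .
$$
*For each $\varepsilon>0$ there is a polynomial map $p^*$ such that, for $z\in[1/d,1]$, $p^*(z)$ is a probability vector with $\zeta(p^*(z))=z$ and $\vartheta(p^*(z))\ge\theta(z)-\varepsilon$.*

*Proof.* The function $\vartheta$ is continuous, vanishes only at $e_1$, and is largest at $e_d$. Its superlevel sets are convex, because its defining equation is linear in $p$. Mixing $p$ with $e_d$ therefore lowers $\zeta$ without lowering $\vartheta$. This shows that $\theta$ is nonincreasing.

We have $|p-e_d|\le C(\zeta(p)-1/d)$ and $|p-e_1|\le C(1-\zeta(p))$. Mixing with $e_d$ or $e_1$ can thus change $\zeta(p)$ from $z$ to any $z'\in[1/d,1]$ while moving $p$ by at most $C|z-z'|$. Hence $\theta$ is continuous on $[0,1]$.

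The formula for $W'$ follows by differentiation. Monotonicity of $\theta$ gives $W(z)\le\int_z^1e^{-(u-z)/\theta(z)}du<\theta(z)$.

Finally, let $p^{(j)}$ be a maximizer at $y_j=1/d+(1-1/d)j/k$, for $0\le j\le k$. Take the Bernstein polynomial $p^*(z)=\mathbb E[p^{(B)}]$, where $B$ is binomial with parameters $k$ and $(dz-1)/(d-1)$. Then $\zeta(p^*(z))=z$. By Chebyshev's inequality, $p^*(z)$ is within $O(k^{-1/3})$ of a convex combination of those $p^{(j)}$ with $|y_j-z|\le k^{-1/3}$. Convexity of the superlevel sets and uniform continuity of $\vartheta$ and $\theta$ give the claim for large $k$. ∎

**Remark 1.** The following heuristic explains (7) and is not used in the proofs. Suppose a scheme keeps $s\,t(z)$ servers idle when $N=zn$. Then $N$ reaches $zn$ with probability about $\exp(-s\int_{1/d}^z(1-t))$. With the best mix, the reserve at that level is exhausted with probability about $e^{-s\theta(z)t(z)}$. The choice $t=W/\theta$ makes the product equal to $e^{-\gamma_ds}$ at every level.

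## 3 Lower Bounds for Arbitrary Schemes

Throughout this section the scheme is arbitrary and may depend on $n$. All statements also hold along subsequences. We begin with the limit on improving both guarantees of [1] at once.

**Theorem 3.** *If $\alpha\ge1/2$ and $P_b=o(n^{-1/2})$, then $\Delta=\Omega(1/(s+nP_b))$. In particular, $\Delta=\Omega(n^{-1/2})$.*

*Proof.* By (3), $\pi_{m+1}\ge\lambda\pi_m-b_m$. Summing gives $\mathbb P(N\ge m+1)\ge\lambda\mathbb P(N\ge m)-P_b$.

Put $\mu=\mathbb EI=s+\lambda nP_b$. Since $dN\ge n-I$, Markov's inequality gives $\mathbb P(dN\ge n-2\mu)\ge1/2$. Also $Y\ge dN-n$. Thus, for every integer $j\ge2\mu/d$,
$$
\mathbb EY\ge(dj-2\mu)\big(\lambda^j/2-jP_b\big).
$$

If $\alpha>1/2$, then $\mu=o(\sqrt n)$. Take $j=\lfloor n/(8\mu)\rfloor$, so that $\lambda^j\ge7/8$ and $jP_b\le1/(8\lambda)$.

If $\alpha=1/2$, then $\mu\sim\beta\sqrt n$. Take $j=\lceil2\mu\rceil$, so that $\lambda^j\to e^{-2\beta^2}$ and $jP_b\to0$.

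In both cases $\mathbb EY=\Omega(n/\mu)$, and (2) completes the proof. ∎

The greedy scheme with full access has $P_b=O(n^{-1/2})$ and $\Delta=O(1/n)$ by [1, Theorem 4]. Its blocking probability is therefore $\Theta(n^{-1/2})$ for $\alpha\ge1/2$.

The next lemma shows that a scheme with little blocking cannot keep the number of jobs small.

**Lemma 4.** *Suppose $nP_b\le1$.*

*(a) There is $m_0\ge\lambda n/d-2$ with $\pi_{m_0}\ge n^{-2}$.*

*(b) If $\alpha<1/2$ and $\tau\in[0,1)$ is fixed, then*
$$
\mathbb P(dN\ge n-\tau s+d)\ge\exp\Big(-(1+o(1))\frac{(1-\tau)^2s^2}{2dn}\Big)-P_b .
$$

*Proof.* By (2), $\mathbb EN\ge(n-\mathbb EI)/d\ge\lambda n/d-1$. Since $N\le n$, we have $\mathbb P(N\ge\mathbb EN-1)\ge1/n$. This proves (a).

For (b), let $m_1=\lceil(n-\tau s)/d\rceil+1$ and $r_m=\min\{1,\lambda n/(dm)\}$. By (3), $\pi_{m+1}\ge r_{m+1}\pi_m-b_m$. Iterating from $m_0$, if $m_0<m_1$, shows that in all cases
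$$
\mathbb P(N\ge m_1)\ge n^{-2}\prod_{m=1}^{m_1}r_m-P_b .
$$
Moreover,
$$
-\sum_{m=1}^{m_1}\log r_m\le\sum_{m=1}^{m_1}\frac{(dm-\lambda n)^+}{\lambda n}=(1+o(1))\frac{(1-\tau)^2s^2}{2dn}.
$$
The factor $n^{-2}$ is absorbed because $\log n=o(s^2/n)$. ∎

**Remark 2.** In steady state the full-access greedy scheme has at most one job of width below $d$ [1, Lemma 2], so $dN<n+d$. For $\alpha<1/2$, part (b) with $\tau=0$ shows that its blocking probability is at least $\exp(-(1+o(1))s^2/(2dn))$. Thus greedy blocking is $e^{-o(s)}$ for every $\alpha\in(0,1)$.

We now show that little blocking also requires a reserve of idle servers.

**Lemma 5.** *If $h$ is Lipschitz and $h>\theta$ on $[0,1]$, then under every scheme*
$$
\mathbb E\big[e^{-h(z)I}\big]\le C(P_b+e^{-cn}).
$$

*Proof.* Let $f=e^{-h(z)I}\le1$. In a nonempty state the mix satisfies $\zeta(p)\ge z$, so $\vartheta(p)\le\theta(z)$. By compactness, $\Lambda_p(h(z))\ge2c_1$ for some constant $c_1>0$.

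An accepted job takes at least one server. Hence, for a small fixed $\delta>0$, (6) gives $Gf\ge nf(c_1-CA_0)$ whenever $I\le\delta n$. In all states $|Gf|\le Cnf$. Therefore
$$
Gf\ge c_1nf-CnA_0-Cne^{-\delta n\min h}
$$
everywhere. Take expectations. ∎

Together, Lemma 5 and (3) give a differential inequality for the distribution of $N$. It yields the bound on the exponent.

**Theorem 6.** *Under every sequence of schemes, $P_b\ge\exp(-(\gamma_d+o(1))s)$.*

*Proof.* Suppose that $P_b\le e^{-\gamma s}$ along a subsequence, with $\gamma>\gamma_d$. For a Lipschitz nonincreasing $h>\theta$, define $W_h$ on $[0,1]$ by the formula for $W$ with $h$ in place of $\theta$. As in Lemma 2,
$$
W_h'=W_h/h-1\le0,\qquad W_h(1)=0 .
$$
By bounded convergence, we can choose $h$ so close to $\theta$ that $2\eta:=\gamma-W_h(1/d)>0$.

Write $h_m=h(m/n)$. Lemma 5 and Jensen's inequality give a constant $C_1\ge1$ such that
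$$
\pi_me^{-h_m\iota_m}\le B:=C_1e^{-\gamma s}\qquad\text{whenever }\pi_m>0 .
$$
For these $m$, put
$$
u_m=s^{-1}\log(\pi_m/B),\qquad v_m=u_m-W_h(m/n).
$$
Then $\iota_m\ge su_m/h_m$.

At the level $m_0$ of Lemma 4, we have $u_{m_0}\ge\gamma-o(1)$ and $W_h(m_0/n)\le W_h(1/d)+o(1)$. Hence $v_{m_0}\ge\eta$.

Suppose now that $v_m\ge\eta$ for some $m<n$. Then $b_m/\pi_m\le B/\pi_m\le e^{-\eta s}$. By (3), $\pi_{m+1}>0$ and
$$
\log\frac{\pi_{m+1}}{\pi_m}=\log\lambda+\log\Big(1-\frac{b_m}{\pi_m}\Big)-\log\Big(1-\frac{\iota_{m+1}}n\Big)\ge\frac{\iota_{m+1}-s-o(s)}n,
$$
uniformly in $m$. Consequently
$$
n(u_{m+1}-u_m)\ge u_{m+1}/h_{m+1}-1-o(1).
$$
Subtracting the differential equation for $W_h$ gives $n(v_{m+1}-v_m)\ge v_{m+1}/h_{m+1}-o(1)$. Equivalently,
$$
(n-1/h_{m+1})(v_{m+1}-v_m)\ge v_m/h_{m+1}-o(1)>0 .
$$
So $v_{m+1}\ge\eta$.

By induction $u_n=v_n\ge\eta$, which means $\pi_n>B$. This contradicts $\pi_n=b_n\le P_b\le B$. ∎

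The reserve required by Lemma 5 also lowers the spare capacity that is available for keeping jobs wide.

**Theorem 7.** *Let $0<\gamma<\gamma_d$ and $\sigma=(1-\gamma/\theta_d)s$. Suppose $P_b\le e^{-\gamma s}$.*

*(a) If $\alpha<1/2$, then $\Delta\ge\exp(-(1+o(1))\sigma^2/(2dn))$.*

*(b) If $\alpha>1/2$, then $\Delta\ge(1-o(1))\dfrac{2d-1}{(d-1)\sigma}$.*

*Proof.* Lemma 5 with a constant $h$ slightly above $\theta_d$, followed by Markov's inequality, gives
$$
\mathbb P(I\le\tau s+d)\le e^{-cs}\qquad\text{for each fixed }\tau\in(0,\gamma/\theta_d). \tag{8}
$$
Fix such a $\tau$, and put $T=\tau s$ and $\hat\sigma=s-T$. It suffices to prove the bounds with $\hat\sigma$ in place of $\sigma$ and then let $\tau\uparrow\gamma/\theta_d$. By (2), $\Delta\ge\mathbb EY/(dn)$.

(a) If $dN\ge n-T+d$ and $I>T$, then $Y\ge1$. The claim follows from Lemma 4(b) and (8), since $\log n=o(s^2/n)$ and $s^2/n=o(s)$.

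(b) Passing to a subsequence, we may assume that $s\Delta$ is bounded. Then $\mathbb EY=o(n)$. Let $M$ be as in Lemma 1, and put $J=(I-T)^+$ and $\ell=\sqrt n\log n$. Note that $s=o(\ell)$ and $\ell s=o(n)$. By (2) and (8), $\mathbb EJ\le s$. By Lemma 1 and (8),
$$
\hat\sigma\,\mathbb EY\ge dn+\mathbb E[M^+J]-\mathbb E[M^-J]-o(n). \tag{9}
$$

We first bound the negative part. If $d(m+1)\le n-\ell/2$, then (3) gives
$$
\pi_m\le\big(1-\ell/(3n)\big)\pi_{m+1}+b_m .
$$
Iterating $\lfloor\ell/(2d)\rfloor$ times shows that $\pi_m\le e^{-c\log^2n}+P_b$ whenever $dm<n-\ell$. Thus $\mathbb P(M<-\ell)$ decays faster than any power of $n$, and
$$
\mathbb E[M^-J]\le\ell s+o(1)=o(n).
$$

For the positive part, let $\psi$ satisfy $\psi'(u)=\min(u^+,\ell)$. This function is convex, and it is quadratic on $[0,\ell]$. Hence
$$
G\psi(I-T)\ge\min(J,\ell)\,GI+\Gamma I\cdot\mathbf 1\{d\le J\le\ell-d\}.
$$
The event in the indicator has probability $1-o(1)$, by (8) and $\mathbb EJ\le s$. We have $\Gamma I\le d^2n$, while (2) gives
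$$
\mathbb E[\Gamma I]=\sum_ii^3\,\mathbb EX_i\ge d^2\,\mathbb E[n-I-(d-1)Y]=d^2n-o(n).
$$
Furthermore, (1) and $Y\le M^++J$ give
$$
GI\ge-dJ-(d-1)Y\ge-(d-1)M^+-(2d-1)J .
$$
Since $\mathbb E[G\psi(I-T)]=0$, we obtain
$$
(d-1)\,\mathbb E[M^+J]\ge d^2n-(2d-1)\ell s-o(n)=d^2n-o(n).
$$
Substitution in (9) yields $\hat\sigma\,\mathbb EY\ge dn\,\frac{2d-1}{d-1}-o(n)$. ∎

## 4 A Scheme That Matches the Lower Bounds

We now build a scheme that keeps the reserve suggested by Remark 1 and steers the mix towards $p^*$. Fix $0<\gamma<\gamma'<\gamma_d$ and put
$$
\rho=\gamma'/\gamma_d,\qquad \tau=\gamma'/\theta_d,\qquad \varepsilon=(\gamma'-\gamma)/8 .
$$
Choose $z_3\in(1/d,1)$ such that $\vartheta(p)\ge\theta_d-\varepsilon$ whenever $\zeta(p)\le z_3$. Since $8\varepsilon<\theta_d$, there is $z_4\in(z_3,1)$ with $\theta(z_4)=4\varepsilon$.

**Lemma 8.** *There are $1/d<z_1<z_2<z_3$ with $(d-1)(dz_2-1)\le1/2$, and smooth functions $t:[0,1]\to(0,\rho)$ and $U:[0,1]\to[0,\infty)$, such that:*

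*(a) $t=\tau$ on $[0,z_2]$ and $U=0$ on $[0,z_1]$;*

*(b) $0<U'\le\rho-t$ on $(z_1,1]$;*

*(c) $U+\theta t\ge\gamma'-\varepsilon$ on $[0,1]$.*

*Proof.* On $[1/d,1)$ put $t^\circ=\rho W/\theta$ and $U^\circ=\rho(\gamma_d-W)$. Extend them continuously to $[0,1/d]$ by the constants $\tau$ and $0$. By Lemma 2, $0<t^\circ<\rho$ and $U^\circ+\theta t^\circ=\gamma'$. Also $(U^\circ)'=\rho-t^\circ$ on $(1/d,1)$.

Given a small $\eta>0$, choose $z_2<1/d+\eta$ sufficiently close to $1/d$. Then choose a smooth $t$ with values in $(0,\rho)$ that equals $\tau$ on $[0,z_2]$ and is within $\eta$ of $t^\circ$ on $[0,1-\eta]$.

Take $z_1\in(1/d,z_2)$ and a smooth $\phi:[0,1]\to[0,1]$ that vanishes exactly on $[0,z_1]$ and equals $1$ on $[z_2,1]$. Set $U(z)=\int_0^z\phi\,(\rho-t)$. Then (a) and (b) hold. On $[0,1)$ we have $|U-U^\circ|\le3\eta$ and $\theta|t-t^\circ|\le\eta+\theta(1-\eta)$. This gives (c) for small $\eta$. ∎

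Take $p^*$ from Lemma 2 and define
$$
x_i^*(z)=p_i^*(z)/i,\qquad \xi=x-x^*(z),\qquad K=5+2\max_{[1/d,1]}|(x^*)'| .
$$
For $z\ge1/d$,
$$
\sum_i\xi_i=0,\qquad \sum_ii\xi_i=-I/n,\qquad \xi_i\le x_i,\qquad |\xi_i|\le1,\qquad |\xi|\le2. \tag{10}
$$
Finally, put $T(z)=s\,t(z)$ and $L=\sqrt s$.

**Reserve Assignment Scheme.** An arrival is blocked only if $I=0$. Otherwise it receives:

1. one server, if $I\le T(z)-L$;
2. $d$ servers, if $I\ge T(z)+L$;
3. $d-1$ servers, if $|I-T(z)|<L$ and $z\le z_2$;
4. a number $a\in[d]$ of servers that minimizes $Ka\,(T(z)-I)/L+\xi_a$, if $|I-T(z)|<L$ and $z>z_2$.

The scheme is feasible for large $n$, because $T(z)-L\ge d$. The rest of this section concerns this scheme. The next three lemmas control the idle servers, the mix and the number of jobs, using Lemma A of the Appendix.

**Lemma 9.** *Let $\delta_n=(s/n)^{1/4}$ and $\mathcal E=\{I\le\delta_nn\}$. Then $\mathbb P(\mathcal E^c)=e^{-\omega(s)}$.*

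*Proof.* If $I>\delta_nn/2$, arrivals receive $d$ servers, and (1) gives $GI\le-\delta_nn/2$. Take $F=\delta_nI/(8d^2)$. By (5), $Ge^F\le-c\delta_n^2n\,e^F$ in these states. Lemma A and Markov's inequality give $\mathbb P(\mathcal E^c)\le Cn^2e^{-c\delta_n^2n}$, and $\delta_n^2n=\sqrt{sn}=\omega(s)$. ∎

**Lemma 10.** *For every fixed $\delta>0$, $\mathbb P(z\ge z_3,\ |\xi|>\delta)=e^{-\omega(s)}$.*

*Proof.* Let $\psi(0)=0$ and $\psi'(y)=\max\{-1,\min\{1,y/L\}\}$. With $y=T(z)-I$, put
$$
\Phi=K\psi(y)+\tfrac n2|\xi|^2,\qquad g_a=Ka\,\psi'(y)+\xi_a,\qquad w=\langle\xi,(x^*)'(z)\rangle .
$$
Then $0\le\Phi\le Cn$. The jumps of $T(z)$ are $O(s/n)$, and $\psi'$ is $1/L$-Lipschitz. So an arrival of width $a$ changes $\Phi$ by $g_a-w+o(1)$, and a departure of width $i$ changes it by $-g_i+w+o(1)$.

We claim that
$$
G\Phi\le-n\big(|\xi|^2-o(1)\big)\qquad\text{on }\mathcal E\cap\{z>z_2\}. \tag{11}
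$$
Suppose first that $I\ge1$. Since $K\ge2$, each of rules 1, 2 and 4 selects a minimizer of $g_a$. As $\sum_iix_i=1-o(1)$ on $\mathcal E$, it follows that
$$
G\Phi/n=-\sum_iix_i(g_i-\min g)+o(1).
$$
By (10),
$$
\sum_iix_i(g_i-\min g)\ge\sum_i\xi_i(g_i-\min g)=\sum_i\xi_ig_i=|\xi|^2-K\psi'(y)I/n,
$$
which gives (11). If $I=0$, only departures occur and $\psi'(y)=1$. Then $G\Phi/n\le-(K-1-|w|)+o(1)\le-4+o(1)$, and (11) holds again.

Now fix $R,\eta>0$ and put
$$
\chi=(z-z_2)^+,\qquad F=R\,\frac sn\,\chi\Phi,\qquad \mathcal B=\mathcal E^c\cup\{\chi\Phi\le\eta n\}.
$$
Then $F=O(s)$, and its jumps are $O(s/n)$.

Outside $\mathcal B$ we have $\chi\ge c\eta$. We also have $|\xi|^2\ge\eta$ there, because $\psi(y)=o(n)$. Moreover $G\chi=GN/n\le\delta_n$. Hence
$$
G(\chi\Phi)=\chi\,G\Phi+\Phi\,G\chi+O(1)\le-c\eta^2n .
$$
Since $\Gamma F=O(s^2/n)=o(s)$, (5) shows that Lemma A applies. With Lemma 9 it gives $\mathbb Ee^F\le Cn^2e^{R\eta s}$. Therefore
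$$
\mathbb P(\chi\Phi\ge2\eta n)\le Cn^2e^{-R\eta s}.
$$
Take $\eta=(z_3-z_2)\delta^2/4$. The lemma follows because $R$ is arbitrary. ∎

**Lemma 11.** *We have $\mathbb E[e^{sU(z)}]\le e^{o(s)}$. In particular, $\mathbb P(z>z_2)\le e^{-cs}$.*

*Proof.* Put $c_0=(dz_1-1)/2$, $J=(I-T(z)-L)^+$ and
$$
F=sU(z)+\frac{sJ^2}{c_0n^2}.
$$
Consider a state with $z>z_1$, so that $Q\ge Y\ge2c_0n$. If $J>0$, arrivals receive $d$ servers, and (1) gives $G(I-T(z))\le-c_0n$. By (4), whether or not $J>0$,
$$
GJ^2\le-2c_0nJ+Cn .
$$
Since $0\le U'\le1$ and $GN\le I-s\le J+L-(1-t)s$,
$$
G(sU)\le\frac{sJ}n+\frac{s^2}n\big(U'(t-1)+o(1)\big).
$$
The jumps of $F$ have size at most $\frac sn\big(U'+C(J+1)/n\big)$. Thus
$$
\Gamma F\le\frac{s^2}n(U')^2+C\frac{s^2}{n^2}(J+1).
$$
Combining these bounds through (5), we find
$$
e^{-F}Ge^F\le\frac{s^2}n\big(U'(U'+t-1)+o(1)\big)-(1-o(1))\frac{sJ}n .
$$

Fix a small $\eta>0$. By Lemma 8(b), $U'+t-1\le\rho-1<0$, and $U'$ is bounded away from zero on $[z_1+\eta,1]$. So the right side is at most $-cs^2/n$ outside $\mathcal B=\{z\le z_1+\eta\}$.

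On $\mathcal B\cap\mathcal E$ we have $F\le\eta s+o(s)$, and everywhere $F\le Cs$. Lemmas A and 9 give $\mathbb Ee^F\le e^{\eta s+o(s)}$. Let $\eta\downarrow0$. The last assertion follows from $U(z_2)>0$. ∎

These estimates determine the blocking probability of the scheme.

**Lemma 12.** *For all sufficiently large $n$, $P_b\le e^{-\gamma s}$.*

*Proof.* Choose a Lipschitz $h\ge\varepsilon$ on $[0,1]$ with $\theta-3\varepsilon\le h\le\theta-2\varepsilon$ on $[0,z_4]$. Let $f=e^{-h(z)I}$. For a small fixed $\delta>0$, put
$$
\mathcal G=\mathcal E\cap\{z\le z_4\}\cap\{z\le z_3\text{ or }|\xi|\le\delta\}.
$$
On $\mathcal G$ the mix satisfies either $\zeta(p)\le z_3+o(1)$ or $|p-p^*(z)|\le d\delta+o(1)$. In both cases $\vartheta(p)\ge\theta(z)-3\varepsilon/2$, provided $\delta$ is small. Thus $\varepsilon\le h(z)\le\vartheta(p)-\varepsilon/2$, and compactness gives $\Lambda_p(h(z))\le-c$.

On $\mathcal G\cap\{I\le T(z)-L\}$, an arrival receives one server or is blocked. So (6) gives $Gf\le-cnf$ there. Since $P_b=\mathbb P(I=0)\le\mathbb Ef$ and $f\le1$, Lemmas A, 9 and 10 yield
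$$
P_b\le Cn^2\Big(\mathbb E\big[e^{-h(z)(T(z)-L)};z\le z_4\big]+\mathbb P(z>z_4)+e^{-\omega(s)}\Big).
$$
By Lemma 8(c), $ht\ge\gamma'-4\varepsilon-U$ on $[0,z_4]$, and $U(z_4)\ge\gamma'-5\varepsilon$. Lemma 11 now gives $P_b\le e^{-(\gamma'-5\varepsilon-o(1))s}\le e^{-\gamma s}$. ∎

The delay is governed by the states with $z\le z_2$, where the threshold is constant.

**Lemma 13.** *Let $\hat\sigma=(1-\tau)s-L$.*

*(a) If $\alpha\ge1/2$, then $\hat\sigma\Delta\le\dfrac{2d-1}{d-1}+O(s^2/n)$.*

*(b) If $\alpha<1/2$, then $\Delta\le\exp(-(1-o(1))\hat\sigma^2/(2dn))$.*

*Proof.* Put $T_+=\tau s+L=s-\hat\sigma$ and $J=(I-T_+)^+$. If $z\le z_2$ and $J>0$, arrivals receive $d$ servers. By (1) and (4),
$$
\tfrac12GJ^2\le J\big(d(s-I)-Q\big)+d^2n\qquad\text{on }\{z\le z_2\}. \tag{12}
$$

(a) We first show that widths below $d-1$ are negligible. If $z\le z_2$ and $I<\tau s$, an arrival receives at most $d-1$ servers. Then (1) and the choice of $z_2$ give
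$$
GI\ge\lambda n-(d-1)Y\ge n/3 .
$$
Apply Lemma A to $F=\kappa(\tau s-I)$ and $\mathcal B=\{z>z_2\}\cup\{I\ge\tau s\}$, with a small constant $\kappa>0$. By Lemma 11, $\mathbb Ee^F\le Cn^2$. Hence $\mathbb P(I\le\tau s-L)\le e^{-c\sqrt s}$.

Widths $i\le d-2$ are assigned only on this event or when $z>z_2$. By (2), $\mathbb EX_i\le e^{-c\sqrt s}$ for these $i$. Since $(d-1)Y-Q$ involves only these widths,
$$
(d-1)\,\mathbb E[JY]=\mathbb E[JQ]+o(1).
$$

Next, $J(s-I)\le s^2$. So (12) and Lemma 11 give $\mathbb E[JQ]\le d^2n+O(s^2)$. Apply Lemma 1 with $T=T_+$, and note that
$$
M(I-T_+)=Y(I-T_+)-(I-T_+)^2\le YJ .
$$
We obtain $\hat\sigma\,\mathbb EY\le dn+d^2n/(d-1)+O(s^2)$. The claim follows from (2) and Lemma 12.

(b) Put $r=\hat\sigma-J=\min\{s-I,\hat\sigma\}$ and
$$
V=\hat\sigma(dN-\lambda n)+\tfrac12J^2-\tfrac12\hat\sigma^2 .
$$
Because $dN-\lambda n=Y+s-I$,
$$
V=\hat\sigma Y+\tfrac12r^2\ \text{ if }J>0,\qquad V\ge\tfrac12\hat\sigma^2\ \text{ if }J=0. \tag{13}
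$$
Fix $\eta\in(0,1)$ and let $F=(1-\eta)V/(dn)$. The jumps of $F$ are bounded everywhere and are $o(1)$ on $\mathcal E$.

Consider a state in $\mathcal E\cap\{z\le z_2\}$. By (1) and (12),
$$
GV\le-dr(s-I)-JQ+d^2n\le-dr^2-JY+d^2n .
$$
An accepted arrival changes $V$ by $dr+O(1)$. A departure of width $i$ changes it by $-dr-(d-i)J+O(1)$. Departures with $i<d$ have total rate at most $(d-1)Y$. Hence
$$
\Gamma V\le(1+\eta/2)d^2r^2n+C(n+J^2Y).
$$
Since $J=o(n)$ on $\mathcal E$, (5) gives
$$
e^{-F}Ge^F\le\frac{1-\eta}{dn}\Big(-\frac{\eta d}3r^2-\frac12JY+2d^2n\Big).
$$
This is at most $-c$ unless $r^2+JY\le Cn$. In the latter case $J\ge\hat\sigma/2$, because $\sqrt n=o(\hat\sigma)$, and then (13) gives $F\le C$.

Apply Lemma A with $H=e^{s^2/n}=e^{o(s)}$. Lemmas 9 and 11 give
$$
\mathbb E[\min(e^F,H)]\le Cn^2(1+He^{-cs})\le Cn^2 .
$$
By (13), $\mathbb P(J=0)\le Cn^2\exp(-(1-\eta)\hat\sigma^2/(2dn))$.

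A width below $d$ is assigned only if $J=0$ or $z>z_2$. So (2) gives $\Delta\le C(\mathbb P(J=0)+e^{-cs})$. Since $\log n=o(s^2/n)$ and $\eta$ is arbitrary, the claim follows. ∎

We can now state the main result. Let $P_b^*$ be the infimum of $P_b$ over all schemes. Let $\Delta^*(\gamma)$ be the infimum of $\Delta$ over schemes with $P_b\le e^{-\gamma s}$.

**Theorem 14.** *Fix $d\ge2$, $\alpha\in(0,1)$ and $\beta>0$. Let $s=\beta n^{1-\alpha}$, and let $\theta_d$ and $\gamma_d$ be given by (7). Then*
$$
\lim_{n\to\infty}\frac1s\log\frac1{P_b^*}=\gamma_d .
$$
*For each fixed $\gamma\in(0,\gamma_d)$, with $\sigma=(1-\gamma/\theta_d)s$:*

*(a) if $\alpha>1/2$, then $\sigma\Delta^*(\gamma)\to\dfrac{2d-1}{d-1}$;*

*(b) if $\alpha=1/2$, then $\Delta^*(\gamma)=\Theta(n^{-1/2})$;*

*(c) if $\alpha<1/2$, then $\log(1/\Delta^*(\gamma))\sim\dfrac{\sigma^2}{2dn}$.*

*Proof.* The first statement follows from Theorem 6 and Lemma 12, since $\gamma<\gamma_d$ is arbitrary in the latter. The lower bounds on $\Delta^*(\gamma)$ are Theorems 3 and 7. For the upper bounds, apply Lemmas 12 and 13, in which $\hat\sigma\sim(1-\gamma'/\theta_d)s$. Let $n\to\infty$ and then $\gamma'\downarrow\gamma$. ∎

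## 5 Conclusion

For fixed $d\ge2$ and $\alpha\in(0,1)$, we determined the best blocking exponent among Markovian schemes that do not observe job sizes. The optimum is $\exp(-(\gamma_d+o(1))s)$, whereas the greedy scheme achieves only $e^{-o(s)}$. A target of $e^{-\gamma s}$ forces about $\gamma s/\theta_d$ servers to stay idle, and the remaining spare capacity determines the smallest possible delay.

Several questions remain. At $\alpha=1/2$ we found only the order of the optimal excess delay. The mean-field case $\alpha=0$ is not covered, because our proofs use $s=o(n)$. Our lower bounds hold under limited access, but the matching scheme uses the full state, so the optimal trade-off for a given sample size is not settled here.

## Appendix: A Tail Bound

The following is a truncated form of the standard exponential drift bound; compare [9].

**Lemma A.** *Let $F$ be a function of the state whose jumps are bounded by a constant independent of $n$. Suppose that $Ge^F\le-e^F/n$ outside a set $\mathcal B$. Then, for every $H\in(0,\infty]$,*
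$$
\mathbb E[\min(e^F,H)]\le Cn^2\,\mathbb E[\min(e^F,H);\mathcal B],
$$
*where $C$ depends only on the jump bound.*

When no $H$ is mentioned, the lemma is used with $H=\infty$.

*Proof.* The jump bound gives $Ge^F\le Cne^F$ everywhere. For $H<\infty$, put
$$
f=H\log(1+e^F/H),\qquad q=\frac{e^F}{1+e^F/H}.
$$
Concavity of the logarithm gives $Gf\le q\,e^{-F}Ge^F$. Hence
$$
0=\mathbb E[Gf]\le-\frac1n\,\mathbb E[q;\mathcal B^c]+Cn\,\mathbb E[q;\mathcal B].
$$
The claim follows from $\frac12\min(e^F,H)\le q\le\min(e^F,H)$. The state space is finite, so a sufficiently large $H$ gives the case $H=\infty$. ∎
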